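# One Attention Layer with a Sink is a Universal In-context Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers are known to approximate every continuous in-context mapping, uniformly in the number of tokens, when either their depth or their embedding dimension grows with the precision. In these constructions, both resources serve to multiply the outputs of attention heads. We ask whether the multiplications are needed. The answer depends on the presence of a sink, that is, a token near which every context puts some mass. With a sink, a tokenwise MLP followed by one attention layer and a linear readout is universal. The embedding dimension is $d+d'+2$ at every precision, and all heads share a single scalar key and value. The approximation holds in mean square for every distribution of tasks, and uniformly on finite vocabularies and on contexts with bounded densities. With masked attention, the first tokens can serve as the sink, and one layer approximates every continuous causal operator on equicontinuous paths. Without a sink, a vocabulary of $N$ tokens requires keys of dimension exactly $N-1$, however many heads are used. We also determine the token domains on which a sink alone gives uniform universality.

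## 1 Introduction

A transformer [17] accepts contexts of any length, so it can be regarded as a mapping $\Lambda(\mu,x)$ of a distribution of tokens $\mu$ and a query $x$. Furuya, de Hoop and Peyré [3] proved that these mappings are dense among the continuous ones. They show that scalar attention heads separate contexts, and apply the Stone–Weierstrass theorem to the algebra that the heads generate. The rest of their network is there to evaluate products. In this paper, we ask when the products can be removed, so that a plain sum of heads is universal at a fixed embedding dimension.

**Universality over arbitrarily long contexts.** For inputs in $\mathbb R^d$ and outputs in $\mathbb R^{d'}$, the construction of [3] has embedding dimension $d+3d'$ and spends one layer on each factor of each monomial. The same authors later treated causal mappings with a single block [4], which stores all the factors in the residual stream and multiplies them in a final MLP. Its embedding dimension therefore grows with the precision. Remark 2.5 of [4] presents the two constructions as a choice between depth and width.

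**Expressivity of a single attention layer.** At a fixed length, the universality theorem of [21] has been reduced to one attention layer placed between two MLPs [10], or combined with linear maps that act across positions [8]. One layer with exponentially many heads computes every Boolean function of a fixed number of bits [14], and a head with an auxiliary token can imitate a neuron [9]. On the negative side, [20] relates counting tasks to the ratio between embedding dimension and vocabulary size. Our lower bounds have a similar flavor, but allow unlimited precision and any number of heads.

**Attention sinks.** Trained language models direct much of their attention to the first tokens [19], whose values tend to be small [6]. Certain conditional tasks provably force this behavior [15]. A related object appears in [3], where contexts are given a Dirac mass at time zero for reasons of compactness. We show that such a mass changes what a single layer can express.

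**Encoding multisets by sums.** Multisets over a countable set can be encoded by sums of scalars [22]. Over a continuum, the required dimension grows with the size of the multiset [18, 1, 16]. These results rely on a nonlinear decoder. In our construction, the sums appear as exponents in the expansion of the softmax, and the decoding is linear.

### 1.1 Our contributions

Theorems 1 and 2 establish universality, in the unmasked and masked cases respectively, with one attention layer, a fixed embedding dimension and no nonlinearity after attention. A monomial of any degree costs one head. The uniform statement uses two hypotheses on the contexts, a sink and "thin walls", while the mean-square statement uses only the first.

Neither hypothesis can be dropped. Theorem 3 shows that, on a vocabulary of $N$ tokens, removing the sink raises the required key dimension from $1$ to exactly $N-1$. Theorem 4 shows that a sink alone gives uniform universality at a fixed dimension if and only if the token domain is totally disconnected. On a domain with interior, polynomial targets of degree $T\ge2$ require a dimension of order $Td$.

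### 1.2 Notation

Tokens lie in a compact set $\Omega\subset\mathbb R^d$, and $B(y,r)$ is the closed ball. The space $\mathcal P(\Omega)$ of probability measures carries the weak$^*$ topology, which is compact and metrized by the Wasserstein distance $W_1$. The push-forward of $\mu$ by $\phi$ is $\phi_\sharp\mu$. We write $u^\alpha=\prod_j u_j^{\alpha_j}$, and $|\alpha|=\sum_j\alpha_j$ for a multi-index $\alpha$. The total variation norm of a signed measure is $\|\rho\|$. MLPs use the ReLU activation, so they approximate continuous functions uniformly on compact sets.

## 2 Measure-theoretic attention with a sink

### 2.1 One-layer in-context mappings

Following [3], a multi-head attention layer on $\mathbb R^{d_{\rm in}}$ is

$$
\Gamma_\theta(\mu,x):=x+\sum_{h=1}^H W^h\,\frac{\int e^{\langle Q^hx,K^hy\rangle/\sqrt k}\,V^hy\,\mathrm d\mu(y)}{\int e^{\langle Q^hx,K^hy\rangle/\sqrt k}\,\mathrm d\mu(y)},
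$$

where $Q^h,K^h$ have $k$ rows and $V^h$ has $d_{\rm head}$ rows. A context of $n$ tokens corresponds to $\mu=\frac1n\sum_i\delta_{x_i}$. A *one-layer transformer* is a mapping

$$
\Lambda(\mu,x)=R\,\Gamma_\theta\big((F_\xi)_\sharp\mu,\,F_\xi(x)\big),\tag{1}
$$

where $F_\xi:\mathbb R^d\to\mathbb R^{d_{\rm in}}$ is an MLP and $R:\mathbb R^{d_{\rm in}}\to\mathbb R^{d'}$ is linear.

**Scalar keys.** For $\pi\in\mathcal P([0,2])$, consider the Laplace-like transform used in [3],

$$
L(\pi)(c):=\frac{\int s\,e^{cs}\,\mathrm d\pi(s)}{\int e^{cs}\,\mathrm d\pi(s)}.
$$

All our approximants have the form

$$
\Lambda(\mu,x)=g(x)+\sum_{h=1}^H w_h\,L(\phi_\sharp\mu)\big(\langle a_h,x\rangle+b_h\big),\tag{2}
$$

where $\phi:\Omega\to[0,2]$ and $g:\Omega\to\mathbb R^{d'}$ are continuous and $(a_h,b_h,w_h)\in\mathbb R^d\times\mathbb R\times\mathbb R^{d'}$.

To realize (2), embed $x$ as $(x,1,\phi(x),g(x))$. Let $K^h=V^h$ read the coordinate $\phi$, take $Q^h=(a_h,b_h,0,0)$ and $W^h=(0,0,0,w_h)$, and let $R$ read the last block. The softmax denominators are bounded below. Hence, when an MLP converges uniformly to this embedding, the output converges uniformly in $(\mu,x)$. Thus (2) is a uniform limit of one-layer transformers with

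$$
d_{\rm in}=d+d'+2,\qquad k=d_{\rm head}=1.\tag{3}
$$

**Key dimension.** Our lower bounds concern a larger class. Let $\mathcal H_D$ be the set of functions

$$
\Lambda(\mu,x)=g(x)+\sum_{h=1}^H\frac{\int v_h(y)\,e^{\langle q_h(x),\phi(y)\rangle}\,\mathrm d\mu(y)}{\int e^{\langle q_h(x),\phi(y)\rangle}\,\mathrm d\mu(y)},
$$

where $H$ is arbitrary, as are the continuous maps $g,v_h:\Omega\to\mathbb R$ and $\phi,q_h:\Omega\to\mathbb R^D$. The class $\mathcal H_D$ contains every scalar-valued one-layer transformer with $d_{\rm in}\le D$. The coordinates of (2) belong to $\mathcal H_1$.

### 2.2 Sinks and thin walls

Let $\mathcal K\subset\mathcal P(\Omega)$ be a family of contexts.

**Definition 1 (Sink).** A point $y_0\in\Omega$ is a *sink* of $\mathcal K$ if $\inf_{\mu\in\mathcal K}\mu(B(y_0,r))>0$ for every $r>0$.

The basic example is a special token of mass at least $\sigma>0$. Any family acquires such a token through $\mu\mapsto\sigma\delta_{y_0}+(1-\sigma)\mu$. For $n$ tokens, this amounts to prepending one token whose attention score is shifted by $\log n$ plus a constant.

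**Definition 2 (Thin walls).** An *$r$-tiling* is a finite family of pairwise disjoint compact subsets of $\Omega$, each of diameter at most $r$. Its *wall* $\mathcal W$ is the complement in $\Omega$ of their union. The family $\mathcal K$ has *thin walls* if, for all $r,\eta>0$, some $r$-tiling satisfies $\sup_{\mu\in\mathcal K}\mu(\mathcal W)\le\eta$.

This is an analogue of the small boundary property of topological dynamics [12]. If $\Omega$ is totally disconnected, and in particular if it is finite, there are $r$-tilings with empty wall, so every family qualifies. By inner regularity, so does any family with $\mu\le Cm$ for a fixed finite measure $m$. Densities on a cube that are bounded above and away from zero satisfy both definitions.

## 3 Universality in the unmasked case

### 3.1 Statement of the result and discussion

**Theorem 1.** *Let $\mathcal K\subset\mathcal P(\Omega)$ have a sink, let $\Lambda^\star:\mathcal P(\Omega)\times\Omega\to\mathbb R^{d'}$ be continuous, and let $\varepsilon>0$.*

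*(i) If $\mathcal K$ has thin walls, there is a mapping $\Lambda$ of the form (2) such that*

$$
\forall(\mu,x)\in\mathcal K\times\Omega,\qquad|\Lambda(\mu,x)-\Lambda^\star(\mu,x)|\le\varepsilon .
$$

*(ii) For every Borel probability measure $\Pi$ concentrated on $\mathcal K\times\Omega$, there is a mapping $\Lambda$ of the form (2) such that $\|\Lambda-\Lambda^\star\|_{L^2(\Pi)}\le\varepsilon$.*

*Consequently, both statements hold for one-layer transformers with the dimensions (3).*

Neither the depth nor the embedding dimension depends on $\varepsilon$, on the number of tokens, or on the size of the vocabulary. Each context token is seen by the query through one real number. By uniform continuity, (i) persists with error $2\varepsilon$ on a $W_1$-neighborhood of $\mathcal K$, so it also covers fine discretizations of diffuse contexts.

The cost is carried by the number of heads, the hidden width of the MLP and the size of the weights. The number of heads cannot stay bounded. Indeed, at a fixed query, prescribing the outputs of $H$ scalar heads imposes only $H$ linear equations on $\mu$. On a vocabulary of more than $H+1$ tokens, the output is then constant along a line through each interior context, which prevents the approximation of a target with a strict interior maximum.

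### 3.2 Proof of Theorem 1

We first treat a vocabulary of $N+1$ tokens, where token $0$ is the sink. For $0<\sigma\le1$, let $\Delta_\sigma$ be the set of probability vectors $p=(p_0,\dots,p_N)$ with $p_0\ge\sigma$. We use the coordinates

$$
u:=(p_1/p_0,\dots,p_N/p_0),
$$

which identify $\Delta_\sigma$ with a compact set on which $\sum_ju_j\le1/\sigma$. Given $T\ge1$, choose keys $\lambda_1,\dots,\lambda_N\in(1,1+1/T)$ that are linearly independent over $\mathbb Q$. Set $\lambda_0:=0$ and $\pi_p:=\sum_{j=0}^Np_j\delta_{\lambda_j}$.

The softmax normalization already contains every monomial in $u$, and independent keys assign them distinct exponential rates. This is Bohr's correspondence between Dirichlet series and power series in several variables [2].

**Proposition 1 (One head per monomial).** *Let $P(u,x)$ be an $\mathbb R^{d'}$-valued polynomial of degree at most $T$ in $u$ and at most $T$ in $x$, with $P(0,x)=0$. Set*

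$$
M:=\binom{N+T}{T}-1,\qquad H:=M\binom{d+T}{T}.
$$

*For every $\varepsilon>0$, there are $(a_h,b_h,w_h)_{h=1}^H$ such that*

$$
\forall(p,x)\in\Delta_\sigma\times\Omega,\qquad\Big|P(u,x)-\sum_{h=1}^Hw_h\,L(\pi_p)\big(\langle a_h,x\rangle+b_h\big)\Big|\le\varepsilon .
$$

*Proof.* Put $S(c):=\sum_{j\ge1}u_je^{\lambda_jc}$. Then

$$
L(\pi_p)=\frac{S'}{1+S}=\sum_{i=0}^{T-1}S'(-S)^i+\frac{S'(-S)^T}{1+S}.
$$

For $c\le0$, we have $0\le S\le e^c/\sigma$ and $0\le S'\le2S$. Writing $\lambda_\alpha:=\sum_j\alpha_j\lambda_j$, the multinomial formula gives, uniformly on $\Delta_\sigma$,

$$
L(\pi_p)(c)=\sum_{1\le|\alpha|\le T}(-1)^{|\alpha|-1}\frac{(|\alpha|-1)!}{\alpha!}\,\lambda_\alpha\,u^\alpha e^{\lambda_\alpha c}+O\big(e^{(T+1)c}\big).\tag{4}
$$

The $M$ rates $\lambda_\alpha$ are positive, pairwise distinct and smaller than $T+1$. In particular, the Vandermonde matrix $(e^{-i\lambda_\alpha})_{0\le i<M,\,\alpha}$ is invertible. By (4), for each $\alpha$ there are real numbers $\kappa_{\alpha,i}$ such that

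$$
\sum_{i=0}^{M-1}\kappa_{\alpha,i}\,L(\pi_p)(c-i)=u^\alpha e^{\lambda_\alpha c}+O\big(e^{(T+1)c}\big),\qquad c\le0 .
$$

Fix $a\in\mathbb R^d$ and substitute $c=\langle a,x\rangle-b$. Since $\lambda_\alpha<T+1$,

$$
e^{\lambda_\alpha b}\sum_{i=0}^{M-1}\kappa_{\alpha,i}\,L(\pi_p)\big(\langle a,x\rangle-b-i\big)\xrightarrow[b\to+\infty]{}u^\alpha e^{\lambda_\alpha\langle a,x\rangle}\tag{5}
$$

uniformly on $\Delta_\sigma\times\Omega$.

Now write $P=\sum_{1\le|\alpha|\le T}u^\alpha P_\alpha(x)$. In $P_\alpha$, replace each coordinate $x_j$ by $(e^{\delta\lambda_\alpha x_j}-1)/(\delta\lambda_\alpha)$. For small $\delta>0$, this changes $P$ by at most $\varepsilon/2$. The result is a linear combination of the limits in (5) with $a=\delta\beta$, where $\beta$ is a multi-index with $|\beta|\le T$. We conclude by taking one sufficiently large $b$. The heads are indexed by the pairs $(\beta,i)$, so there are $H$ of them. ∎

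In this construction, every head places almost all its attention on the sink, whose value is zero. The output is read from the small remainder.

To handle a general domain, we let the MLP quantize the tokens. A continuous quantizer must fail on a wall, where the large weights of Proposition 1 could amplify the error. The next lemma fixes these weights before the wall is chosen.

**Lemma 1.** *Let $\mathcal K$, $\Lambda^\star$ and $\varepsilon$ be as in Theorem 1. There are $r>0$ and $C<\infty$ such that, for every $r$-tiling with wall $\mathcal W$, some mapping $\Lambda$ of the form (2) satisfies*

$$
\forall(\mu,x)\in\mathcal K\times\Omega,\qquad|\Lambda(\mu,x)-\Lambda^\star(\mu,x)|\le\varepsilon+C\mu(\mathcal W).
$$

The proof is in Appendix A. Apply the lemma with $\varepsilon/2$. Statement (i) then follows from Definition 2.

For (ii), let $m:=\int\mu\,\mathrm d\Pi(\mu,x)$ be the mean context. Partition $\Omega$ into finitely many Borel sets of diameter at most $r$, and approximate them from inside by compact sets. This gives $r$-tilings with $m(\mathcal W)$ arbitrarily small. Since $\int\mu(\mathcal W)^2\,\mathrm d\Pi\le m(\mathcal W)$, statement (ii) follows. ∎

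## 4 Universality in the masked case

### 4.1 Regular contexts and main result

We use the space-time lifting of [3]. Tokens lie in $\tilde\Omega:=\Omega\times[0,1]$, and the masked measure $\mu_t$ is $\mu$ conditioned on $\Omega\times[0,t]$. As in [4], the MLP receives the time of each token together with its value. A masked one-layer transformer thus outputs $\Lambda(\mu_t,(x,t))$, where $\Lambda$ has the form (1) on $\tilde\Omega$.

Fix a nondecreasing modulus $\omega$ with $\omega(0^+)=0$. Fix also a time marginal $m\in\mathcal P([0,1])$ that has $0$ in its support and has no atom in $(0,1]$. An atom at $0$ is allowed but not required.

**Definition 3 (Regular contexts).** A context is *regular* if it can be written as $\mu(\mathrm dx|s)\,m(\mathrm ds)$ with

$$
W_1\big(\mu(\cdot|s),\mu(\cdot|s')\big)\le\omega(|s-s'|)\qquad\text{for all }s,s'\in[0,1].
$$

It *starts at $x_0$* if $\mu(\cdot|0)=\delta_{x_0}$, and we then set $\mu_0:=\delta_{(x_0,0)}$.

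The Lipschitz contexts of [3] with time marginal $m$ are regular for a linear $\omega$. A second example is the path model of [4]. Let $X$ be the set of paths $z:[0,1]\to\Omega$ with modulus $\omega$, which is compact for the uniform norm. With Lebesgue time, the masked measures of a path are

$$
\mu^z_t:=\int_0^1\delta_{(z(ts),\,ts)}\,\mathrm ds .
$$

An operator $F:X\to\mathcal C([0,1];\mathbb R^{d'})$ is *causal* if $F(z)(t)$ depends only on the restriction of $z$ to $[0,t]$.

**Theorem 2.** *For every $\varepsilon>0$, each of the following bounds is achieved by a masked one-layer transformer with $d_{\rm in}=d+d'+3$ and $k=d_{\rm head}=1$.*

*(i) Let $x_0\in\Omega$ and let $\Lambda^\star:\mathcal P(\tilde\Omega)\times\tilde\Omega\to\mathbb R^{d'}$ be continuous. For all regular contexts $\mu$ starting at $x_0$ and all $(x,t)\in\tilde\Omega$,*

$$
|\Lambda(\mu_t,(x,t))-\Lambda^\star(\mu_t,(x,t))|\le\varepsilon .
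$$

*(ii) Let $F$ be a continuous causal operator on $X$. For all $z\in X$ and $t\in[0,1]$,*

$$
|\Lambda(\mu^z_t,(z(t),t))-F(z)(t)|\le\varepsilon .
$$

Statement (ii) needs no special token, because the network turns the first tokens into a sink regardless of their content. It strengthens the continuous-time universality theorem of [4] by fixing the depth and the embedding dimension simultaneously.

**Remark 1 (Sampled sequences).** The prefix measure $\frac1i\sum_{j\le i}\delta_{(z(j/n),j/n)}$ lies within $W_1$-distance $\omega(1/n)+1/n$ of $\mu^z_{i/n}$. Hence the network in (ii) has error at most $2\varepsilon$ on sampled sequences of every sufficiently large length $n$. The discrete theorem of [4] also covers short sequences and bounds the attention matrices, which ours does not.

### 4.2 Proof of Theorem 2

A context can remain on a fixed spatial wall for a long time. A regular context cannot, however, follow a wall that moves quickly. We therefore cycle in time through shifted grids, of the kind used in Kolmogorov's superposition theorem [11].

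**Lemma 2.** *Let $0<\tau<1$ and $r,\eta>0$. There are finitely many disjoint compact subsets of $\Omega\times(\tau,1]$, of diameter at most $r$, whose complement in $\Omega\times(\tau,1]$ has mass at most $\eta$ for every regular context.*

The proof is in Appendix B.

*Proof of (i).* We check that the family of all masked measures $\mu_t$ satisfies the hypotheses of Theorem 1(i). Let $r>0$ and $0<\eta\le1/2$. Choose $0<\tau<\min(1,r/4)$ with $\omega(\tau)\le\eta r/4$, and set

$$
C_0:=\big(B(x_0,r/4)\cap\Omega\big)\times[0,\tau].
$$

This set contains $(x_0,0)$ and has diameter at most $r$. For $s\le\tau$, Markov's inequality gives $\mu(B(x_0,r/4)|s)\ge1-\eta$. Hence $\mu_t(C_0)\ge\frac12m([0,\tau])>0$ for all $t$, so $(x_0,0)$ is a sink.

Add to $C_0$ the sets given by Lemma 2, applied with $\eta\,m([0,\tau])$ in place of $\eta$. The wall of this $r$-tiling has $\mu_t$-mass at most $\eta$ up to time $\tau$, and at most $\eta$ after time $\tau$. The family thus has thin walls, and Theorem 1 applies on $\tilde\Omega\subset\mathbb R^{d+1}$.

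*Proof of (ii).* For $0<\tau<1$, define

$$
z^t(s):=z\big(\min(\max(s,\tau),t)\big).
$$

This path belongs to $X$ and lies within $\omega(\tau)$ of the stopped path $z(\min(\cdot,t))$. By causality and uniform continuity of $F$, we can fix $\tau$ so that $|F(z^t)(t)-F(z)(t)|\le\varepsilon/2$ for all $(z,t)$.

We collapse the early tokens to one point with the continuous map

$$
\Theta(y,s):=\max(s-\tau,0)\,(y,1)\in\mathbb R^{d+1}.
$$

Each measure $\Theta_\sharp\mu_t^z$ gives mass at least $\tau$ to $0$, so $0$ is a sink of this family. The map $\Theta$ is Lipschitz, and on $\{s>\tau\}$ it is injective and nonzero. Therefore $\{0\}$ and the images of the sets of Lemma 2 form arbitrarily fine tilings, whose walls have mass at most $\eta/\tau$. So the family has thin walls.

The map $J(z,t):=(\Theta_\sharp\mu^z_t,(z(t),t))$ is continuous on the compact set $X\times[0,1]$, and its value determines $z^t$. Indeed, $z^t$ is the constant $z(t)$ when $t\le\tau$. Otherwise it can be read from the support $\{(s-\tau)(z(s),1):\tau\le s\le t\}$.

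Since $J$ is a quotient map onto its image, $F(z^t)(t)$ is a continuous function of $J(z,t)$. Extend this function by Tietze's theorem, and apply Theorem 1(i) on the domain $\tilde\Omega\cup\Theta(\tilde\Omega)$ with error $\varepsilon/4$. Replacing the resulting key $\phi$ by $\phi\circ\Theta$ gives a mapping of the form (2) on $\tilde\Omega$. It remains to approximate this mapping within $\varepsilon/4$ by a transformer. ∎

## 5 Sharpness of the hypotheses

### 5.1 Contexts without a sink

Let $\Omega$ consist of $N\ge2$ tokens, and identify $\mathcal P(\Omega)$ with the simplex of frequency vectors $p$. This family has thin walls but no sink. We consider the collision probability $F(p):=\sum_jp_j^2$.

**Theorem 3.** *If $D\le N-2$, then for every $\Lambda\in\mathcal H_D$ and every query $x$,*

$$
\sup_p|\Lambda(p,x)-F(p)|\ge\frac{2}{(D+2)^3\,4^{D+2}},\qquad\int|\Lambda(p,x)-F(p)|\,\mathrm dp\ge c_N>0,
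$$

*where $\mathrm dp$ is the uniform law on the simplex and $c_N$ depends only on $N$. If $D=N-1$, every continuous function of $p$ is a uniform limit of elements of $\mathcal H_D$.*

Thus both parts of Theorem 1 fail without a sink, even if the scalar key is replaced by a key of any fixed dimension.

The obstruction comes from an affine relation among the keys. Given $\Lambda\in\mathcal H_D$ and distinct tokens $y_1,\dots,y_n$ with $n\ge D+2$, choose $\gamma\in\mathbb R^n\setminus\{0\}$ such that

$$
\sum_j\gamma_j=0,\qquad\sum_j\gamma_j\phi(y_j)=0 .
$$

Normalize $\gamma$ so that its positive and negative parts $\gamma^\pm$ each sum to $1$. Its Euclidean norm then satisfies $\|\gamma\|_2^2\ge4/n$. For $w\in(0,\infty)^n$, put

$$
\Psi(w):=w^{\gamma^+}-w^{\gamma^-}.
$$

We regard a nonzero vector $p\in[0,\infty)^n$ as the context $\sum_jp_j\delta_{y_j}/\sum_jp_j$.

**Lemma 3.** *Let $\rho$ be a finite signed measure on $[0,\infty)^n$ whose Laplace transform $\hat\rho(w):=\int e^{-\langle w,p\rangle}\mathrm d\rho(p)$ equals $\Psi^2f$, with $f$ smooth on $(0,\infty)^n$. Then $\rho(\{0\})=0$ and*

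$$
\int\big(F(p)-\Lambda(p,x)\big)\,\mathrm d\rho(p)=2\|\gamma\|_2^2\int_0^\infty t\,f(t\mathbf 1)\,\mathrm dt .
$$

*Proof.* We have $\hat\rho(t\mathbf 1)=0$ for all $t>0$. Letting $t\to\infty$ gives $\rho(\{0\})=0$. Letting $t\to0$ shows that $\rho$ annihilates constants, and in particular $g(x)$.

For a given head, put $w_j:=e^{\langle q_h(x),\phi(y_j)\rangle}$ and $v_j:=v_h(y_j)$. By Fubini's theorem,

$$
\int\frac{\sum_jv_jw_jp_j}{\langle w,p\rangle}\,\mathrm d\rho(p)=-\int_0^\infty\sum_jv_jw_j\,(\partial_j\hat\rho)(tw)\,\mathrm dt .
$$

The double integral converges absolutely, being bounded by $\|\rho\|\max_j|v_j|$. The relation $\gamma$ gives $\Psi(tw)=0$ for all $t$, so $\nabla\hat\rho(tw)=0$. Hence $\rho$ annihilates $\Lambda(\cdot,x)$.

In the same way, the identity $F(p)=\int_0^\infty t\,e^{-t\langle\mathbf 1,p\rangle}\sum_jp_j^2\,\mathrm dt$ gives

$$
\int F\,\mathrm d\rho=\int_0^\infty t\sum_j(\partial_j^2\hat\rho)(t\mathbf 1)\,\mathrm dt .
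$$

Since $\Psi(t\mathbf 1)=0$ and $\nabla\Psi(t\mathbf 1)=\gamma$, the inner sum equals $2\|\gamma\|_2^2f(t\mathbf 1)$. ∎

**Lemma 4.** *A measure $\rho$ as in Lemma 3 exists in each of the following cases.*

*(a) For $f(w)=\prod_j(1+w_j)^{-2}$, with $\|\rho\|\le4^n$.*

*(b) For $f(w)=\prod_jw_j^{n+1}(1+w_j)^{-n-5}$, with a density bounded in absolute value by $C_n(1+\sum_jp_j)^{-n-1}$, where $C_n$ depends only on $n$.*

The proof is in Appendix C.1.

*Proof of Theorem 3.* Take $n=D+2$ and the measure of Lemma 4(a). Lemma 3 gives

$$
4^n\sup_p|F(p)-\Lambda(p,x)|\ge\frac8n\int_0^\infty\frac{t\,\mathrm dt}{(1+t)^{2n}}=\frac{8}{n(2n-1)(2n-2)}\ge\frac2{n^3}.
$$

Next take $n=N$ and the measure of Lemma 4(b). The right-hand side in Lemma 3 is bounded below by a positive number depending only on $N$. The radial projection of $|\rho|$ onto the simplex has a density bounded in terms of $N$ alone, because $\int_0^\infty t^{N-1}(1+t)^{-N-1}\mathrm dt<\infty$. This proves the integral bound.

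Finally, let $D=N-1$ and fix affinely independent keys. Every positive vector $w$ is then proportional to $(e^{\langle q,\phi(y_j)\rangle})_j$ for some $q$. With values $v_j=1/w_j$, the corresponding head equals $1/\langle w,p\rangle$ on the simplex. Its derivatives in $w$ at $w=\mathbf 1$ are uniform limits of linear combinations of heads, and they include nonzero multiples of all monomials in $p$. ∎

**Remark 2 (Why a sink helps).** The function $\Psi$ is the symbol of a fractional differential operator in the token masses. This operator is in general nonlocal: it involves contexts in which the mass of each token can be an arbitrarily small fraction of the total. A sink excludes some of these contexts, and the obstruction disappears. When $\gamma$ is proportional to an integer vector, there is also a local operator, which survives the addition of a sink. This is the mechanism of the next theorem.

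### 5.2 Contexts without thin walls

Let $\Omega=\{y_0\}\cup\Omega'$, where $\Omega'$ is compact and $y_0\notin\Omega'$. For $0<\sigma<1$, consider

$$
\mathcal K_\sigma:=\{\mu\in\mathcal P(\Omega):\mu(\{y_0\})\ge\sigma\}.
$$

As in Section 3.2, we measure masses relative to the sink and set $\nu:=\mu|_{\Omega'}/\mu(\{y_0\})$. A *polynomial of degree at most $T$* is a function $\sum_{j=0}^T\int f_j\,\mathrm d\nu^{\otimes j}$ with continuous symmetric kernels $f_j$. An example of degree $2n$ is

$$
F_n(\mu):=\Big|\int(1,y)\,\mathrm d\nu(y)\Big|^{2n}.
$$

**Theorem 4.** *The following statements hold for uniform approximation on $\mathcal K_\sigma\times\Omega$.*

*(i) If $\Omega'$ is not totally disconnected, then $F_n$ is not in the closure of $\mathcal H_D$ for $D<n$. If $\Omega'$ has nonempty interior, the same holds for $D<nd$.*

*(ii) Every polynomial of degree at most $T$ is in the closure of $\mathcal H_{2Td+2}$.*

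*(iii) Some class $\mathcal H_D$ is dense in $\mathcal C(\mathcal K_\sigma\times\Omega)$ if and only if $\Omega$ is totally disconnected, and in that case $\mathcal H_1$ is dense.*

On a continuum, a continuous key cannot avoid integer relations. The next lemma is a compact form of this fact. It uses Borsuk–Ulam arguments similar to those of [7, 13, 18, 16], and is proved in Appendix C.2.

**Lemma 5.** *Under either hypothesis of Theorem 4(i), there is a compact set $\mathcal Z\subset(\Omega')^n\times(\Omega')^n$ with two properties. For each $(y,z)\in\mathcal Z$, the multisets $\{y_i\}$ and $\{z_i\}$ differ. For each continuous $\phi:\Omega'\to\mathbb R^D$, some $(y,z)\in\mathcal Z$ satisfies $\sum_{i=1}^n\phi(y_i)=\sum_{i=1}^n\phi(z_i)$.*

*Proof of Theorem 4.* (i) Let $\Lambda\in\mathcal H_D$, fix a query, and choose $(y,z)\in\mathcal Z$ for the key $\phi$ of $\Lambda$. We restrict attention to the contexts given by

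$$
\nu=\sum_{i=1}^n\big(r_i\delta_{y_i}+s_i\delta_{z_i}\big),\qquad(r,s)\in U:=\Big(0,\frac{1-\sigma}{2n\sigma}\Big)^{2n},
$$

which lie in $\mathcal K_\sigma$. Consider the operator

$$
\mathcal D:=\partial_{r_1}\cdots\partial_{r_n}-\partial_{s_1}\cdots\partial_{s_n},
$$

of the type occurring in hypergeometric systems [5].

Each head is a quotient $\ell_1/\ell_0$ of affine functions of $(r,s)$. By the choice of $(y,z)$, the coefficients of the $r_i$ in $\ell_0$ have the same product as those of the $s_i$. Hence $\mathcal D(1/\ell_0)=0$. The commutator $[\mathcal D,\ell_1]$ has constant coefficients, so

$$
\mathcal D^2(\ell_1/\ell_0)=\ell_1\mathcal D^2(1/\ell_0)+2[\mathcal D,\ell_1]\,\mathcal D(1/\ell_0)=0 .
$$

Therefore $\mathcal D^2\Lambda=0$.

Let $\zeta$ be a standard Gaussian vector in $\mathbb R^{d+1}$, so that $|v|^{2n}=\mathbb E\langle\zeta,v\rangle^{2n}/(2n-1)!!$. Then $\mathcal D^2F_n$ is the constant

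$$
\frac{(2n)!}{(2n-1)!!}\;\mathbb E\Big(\prod_i\langle\zeta,(1,y_i)\rangle-\prod_i\langle\zeta,(1,z_i)\rangle\Big)^2 .
$$

By unique factorization, the two products are different polynomials in $\zeta$. This constant is thus positive, and it has a positive minimum $c$ over $\mathcal Z$. Fix $\chi\in\mathcal C_c^\infty(U)$ with integral $1$. Integration by parts gives

$$
c\le\int_U\chi\,\mathcal D^2(F_n-\Lambda)\le\|\mathcal D^2\chi\|_{L^1}\,\|F_n-\Lambda\|_\infty .
$$

Neither $c$ nor $\chi$ depends on $\Lambda$, which proves (i).

(ii) By [1], there is a continuous map $\psi:\mathbb R^d\to\mathbb R^{2Td+1}$ such that $\sum_{i=1}^T\psi(y_i)$ determines the multiset $\{y_1,\dots,y_T\}$. Padding with a fixed point gives the same property for each size $j\le T$.

Take $\phi=(\psi,1)$ on $\Omega'$ and $\phi(y_0)=0$. With the value $1_{\Omega'}$ and the query $(a,\log s)$, a head equals

$$
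\frac{sZ_a}{1+sZ_a},\qquad Z_a:=\int e^{\langle a,\psi\rangle}\,\mathrm d\nu .
$$

Differentiating at $s=0^+$ shows that the closed span of these heads contains

$$
Z_a^j=\int e^{\langle a,\sum_i\psi(y_i)\rangle}\,\mathrm d\nu^{\otimes j}
$$

for every $j\ge1$. As $a$ varies, these kernels span an algebra that contains the constants and separates multisets of size $j\le T$. By the Stone–Weierstrass theorem, their span is dense among continuous symmetric kernels. The mass of $\nu$ is at most $1/\sigma$, so (ii) follows.

(iii) This follows from (i) and Theorem 1(i), after extending the target from the closed set $\mathcal K_\sigma\times\Omega$ by Tietze's theorem. ∎

## Conclusion and Discussion

When contexts share a sink, the softmax denominator supplies all the products needed by the Stone–Weierstrass theorem, and one attention layer of fixed embedding dimension is universal. Without a sink, affine relations among the keys obstruct approximation for any number of heads.

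Our construction counts heads exactly for polynomial targets, but it uses large output weights and delicate cancellations. It does not show that training finds such solutions. Our lower bounds rely on the linearity of the readout. We do not know whether a second MLP, placed after the attention layer, gives uniform universality on all of $\mathcal P([0,1]^d)$ at a fixed embedding dimension.

# Appendix

## A Proofs in Section 3

**Proof of Lemma 1.** We first choose the heads. By uniform continuity, there is $r>0$ such that

$$
W_1(\mu,\mu')\le3r\quad\Longrightarrow\quad\sup_x|\Lambda^\star(\mu,x)-\Lambda^\star(\mu',x)|\le\varepsilon/4 .
$$

Let $y_0$ be the sink, and choose $y_1,\dots,y_N\in\Omega$ such that the balls $B(y_j,r)$, $0\le j\le N$, cover $\Omega$. Put

$$
\sigma:=\tfrac12\inf_{\mu\in\mathcal K}\mu(B(y_0,r))>0 .
$$

On $\Delta_\sigma\times\Omega$, the function $\Lambda^\star(\sum_jp_j\delta_{y_j},x)$ is continuous in $(u,x)$, so it is within $\varepsilon/4$ of a polynomial $P(u,x)$. Set $g(x):=P(0,x)$ and apply Proposition 1 to $P-g$. We obtain keys $\lambda_j$ and a function

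$$
G(\pi,x):=g(x)+\sum_hw_h\,L(\pi)\big(\langle a_h,x\rangle+b_h\big)
$$

such that $|G(\pi_p,x)-P(u,x)|\le\varepsilon/4$ on $\Delta_\sigma\times\Omega$.

The function $G$ is continuous on the compact set $\mathcal P([0,2])\times\Omega$. Choose $0<\eta\le\sigma$ such that $\eta\operatorname{diam}\Omega\le r$ and

$$
W_1(\pi,\pi')\le2\eta\quad\Longrightarrow\quad\sup_x|G(\pi,x)-G(\pi',x)|\le\varepsilon/4 .
$$

Set $C:=(\|G\|_\infty+\|\Lambda^\star\|_\infty)/\eta$.

Now let an $r$-tiling be given. Label each nonempty tile with the least $j$ such that it meets $B(y_j,r)$, and let $C_j$ be the union of the tiles labeled $j$. These sets are compact and disjoint, with

$$
C_j\subset B(y_j,2r),\qquad\big(\Omega\cap B(y_0,r)\big)\setminus\mathcal W\subset C_0 .
$$

By Tietze's theorem, there is a continuous $\phi:\Omega\to[0,2]$ equal to $\lambda_j$ on each $C_j$. Define $\Lambda(\mu,x):=G(\phi_\sharp\mu,x)$.

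Let $\mu\in\mathcal K$. If $\mu(\mathcal W)>\eta$, the claimed bound follows from the choice of $C$. Otherwise, let $\mu'$ be $\mu$ conditioned on $\Omega\setminus\mathcal W$, and put $p_j:=\mu'(C_j)$. Then $p_0\ge2\sigma-\eta\ge\sigma$. The measures $\mu$ and $\mu'$ can be coupled to agree with probability at least $1-\eta$, so

$$
W_1\Big(\mu,\sum_jp_j\delta_{y_j}\Big)\le\eta\operatorname{diam}\Omega+2r\le3r,\qquad W_1(\phi_\sharp\mu,\pi_p)\le2\eta .
$$

Adding the four errors of size $\varepsilon/4$ gives $|\Lambda(\mu,x)-\Lambda^\star(\mu,x)|\le\varepsilon$. ∎

## B Proofs in Section 4

**Proof of Lemma 2.** Set $h:=r/(2\sqrt d)$ and fix an integer $J\ge3d/\eta$. For $0\le j<J$, let $A_j:=h(\mathbb Z+j/J)$ and

$$
\Omega_j:=\{x\in\Omega:\operatorname{dist}(x_i,A_j)\ge h/(4J)\text{ for all }i\}.
$$

Each $\Omega_j$ is a finite disjoint union of compact pieces of diameter at most $r/2$, one in each grid cell that it meets.

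Choose a Lipschitz function $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,h/(4J)]$ and to $0$ on $[h/(2J),\infty)$. Define

$$
f_j(x):=\sum_{i=1}^d\chi\big(\operatorname{dist}(x_i,A_j)\big).
$$

Then $f_j\ge1$ on $\Omega\setminus\Omega_j$. Moreover $\sum_jf_j\le d$, because each coordinate contributes for at most one $j$. Let $\ell$ be a common Lipschitz constant of the $f_j$, and choose $0<\delta\le r/2$ with $\ell\,\omega(\delta)\le\eta/3$.

Partition $(\tau,1]$ into finitely many intervals $I$ of length at most $\delta$. Since $m$ has no atom there, each $I$ splits into intervals $I_0,\dots,I_{J-1}$ of equal $m$-mass. For a regular context $\mu$ and any $s_I\in I$,

$$
\sum_j\mu\big((\Omega\setminus\Omega_j)\times I_j\big)\le\frac{m(I)}J\sum_j\Big(\int f_j\,\mathrm d\mu(\cdot|s_I)+\frac\eta3\Big)\le m(I)\Big(\frac dJ+\frac\eta3\Big)\le\frac{2\eta}3\,m(I).
$$

Finally, shrink the intervals $I_j$ to compact subintervals $I_j'$, losing a total $m$-mass of at most $\eta/3$. The products of the pieces of $\Omega_j$ with the intervals $I_j'$ are the required sets. ∎

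## C Proofs in Section 5

### C.1 Proof of Lemma 4

(a) Let $0\le\beta\le1$ and $w>0$, and put $s:=1/(1+w)$. Then

$$
\frac{w^\beta}{1+w}=(1-s)^\beta s^{1-\beta}.
$$

For $a\ge0$, the function $s^a$ is the Laplace transform of a probability measure on $[0,\infty)$, namely a Gamma law, or $\delta_0$ if $a=0$. For $\beta>0$, the binomial series has the form $(1-s)^\beta=1-\sum_{i\ge1}c_is^i$ with $c_i\ge0$ and $\sum_ic_i=1$. Hence $w^\beta/(1+w)$ is the Laplace transform of a measure $\rho_\beta$ with $\|\rho_\beta\|\le2$, and $\|\rho_0\|=1$.

The measure

$$
\rho':=\bigotimes_j\rho_{\gamma_j^+}-\bigotimes_j\rho_{\gamma_j^-}
$$

has Laplace transform $\Psi(w)\prod_j(1+w_j)^{-1}$. If $\gamma$ has $n_+\ge1$ positive and $n_-\ge1$ negative entries, then $\|\rho'\|\le2^{n_+}+2^{n_-}\le2^n$. We take $\rho:=\rho'*\rho'$.

(b) Expanding $\Psi^2$ writes $\Psi^2f$ as a combination, with coefficients $1,-2,1$, of three products $\prod_jf_{\beta_j}(w_j)$, where

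$$
f_\beta(w):=w^\beta(1+w)^{-n-5},\qquad n+1\le\beta\le n+3 .
$$

The function $f_\beta$ is holomorphic on $\{\operatorname{Re}w>0\}$, continuous up to the boundary, and $O(|w|^{-2})$ at infinity. By the Paley–Wiener theorem, it is the Laplace transform of a function $k_\beta$ supported in $[0,\infty)$, which is the inverse Fourier transform of $s\mapsto f_\beta(\mathrm is)$.

Since $\beta\ge n+1$, the weak derivatives of $s\mapsto f_\beta(\mathrm is)$ of order at most $n+1$ are functions bounded by $C_n'(1+s^2)^{-1}$, uniformly in $\beta$. Integration by parts gives $|k_\beta(t)|\le C_n''(1+t)^{-n-1}$. The corresponding combination of the products $\prod_jk_{\beta_j}(p_j)$ is the required density, because $\prod_j(1+p_j)\ge1+\sum_jp_j$. ∎

### C.2 Proof of Lemma 5

We use the Borsuk–Ulam theorem in the following form: a continuous odd map from the unit sphere of $\mathbb R^M$ to $\mathbb R^D$ has a zero whenever $D<M$.

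**Case 1: $\Omega'$ has nonempty interior and $D<nd$.** Choose disjoint balls $B(b_i,\delta)\subset\Omega'$, $1\le i\le n$. Let $\mathcal Z$ consist of the pairs

$$
y_i=b_i+\delta e_i,\qquad z_i=b_i-\delta e_i,
$$

where $e=(e_1,\dots,e_n)$ ranges over the unit sphere of $(\mathbb R^d)^n$. This set is compact, and the two multisets differ because some $e_i$ is nonzero. The map $e\mapsto\sum_i(\phi(y_i)-\phi(z_i))$ is continuous and odd, so it has a zero.

**Case 2: $\Omega'$ is not totally disconnected and $D<n$.** Choose a connected set $E\subset\Omega'$ containing two points $a\ne b$. Let $\mathcal Z$ consist of the pairs $(y,z)$ for which there are points $a=c_0,c_1,\dots,c_n=b$ in $\Omega'$ with

$$
(y_i,z_i)\in\{(c_i,c_{i-1}),(c_{i-1},c_i)\}\qquad\text{for all }i .
$$

This set is compact. The measure

$$
\sum_i(\delta_{y_i}+\delta_{z_i})=\delta_a+\delta_b+2\sum_{0<i<n}\delta_{c_i}
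$$

gives odd mass to $a$, so the two multisets differ.

Extend $\phi$ continuously to $\mathbb R^d$. For $\delta>0$, the open $\delta$-neighborhood of $E$ is connected, so it contains a path $c:[0,1]\to\mathbb R^d$ from $a$ to $b$. For $e$ in the unit sphere of $\mathbb R^n$, put $t_0:=0$ and $t_i:=\sum_{j\le i}e_j^2$. The map

$$
e\longmapsto\sum_{i=1}^n\operatorname{sign}(e_i)\,\big(\phi(c(t_i))-\phi(c(t_{i-1}))\big)
$$

is continuous and odd, so it has a zero. This gives a chain $c_i=c(t_i)$, together with an orientation of each link, such that $\sum_i\phi(y_i)=\sum_i\phi(z_i)$. A link with $e_i=0$ can be oriented arbitrarily.

Let $\delta\to0$ along a sequence for which the chains converge and the orientations are constant. The limit belongs to $\mathcal Z$ and satisfies the same relation. ∎
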